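# GENERIC PERIODICITY AND SYNTHESIS OF OPTIMAL CONTROL FOR A NONLINEAR INFINITE DIMENSIONAL PERIODIC PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-run average cost of a time-periodic semilinear parabolic control system in a Hilbert space. The principal part is self-adjoint with compact resolvent, the nonlinearity is globally Lipschitz and twice differentiable in a weak sense, and the system is controllable to trajectories in time $h$ at cost $\exp(ch^{-\nu})$. We prove that, for a $C^2$-open and dense set of coercive time-periodic state costs, the least average cost is attained by a periodic orbit. Its period is a multiple of that of the data, and among such orbits it is unique up to translation. The optimal trajectories given by dynamic programming converge to it exponentially from every initial state. They obey a feedback law whose linear part at the orbit comes from a periodic solution of the Riccati equation. The result applies to globally Lipschitz semilinear heat equations in dimension at most three, controlled from any nonempty open set.

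**Key words.** periodic control, dynamic programming, Riccati equation, generic properties, Mañé's conjecture

**AMS(MOS) subject classifications.** 49N20, 49L20, 93C25, 37J51

## 1. Introduction

We wish to minimize the long-run average of the cost

$$J(y;s,t)=\int_s^t\Big[g(\sigma,y(\sigma))+\tfrac12|u(\sigma)|^2\Big]d\sigma \tag{1.1}$$

along the solutions of

$$y'=Ay+F(t,y)+B(t)u. \tag{1.2}$$

The state $y$ and the control $u$ take values in Hilbert spaces $H$ and $U$. The data $F$, $B$, $g$ are periodic in $t$, with period normalized to 1.

For affine dynamics and a convex quadratic cost, Da Prato [7] solved the problem with boundary condition $y(0)=y(1)$. The optimal control is a feedback $u=-B^*(Qy+r)$, with $Q$ a periodic solution of the Riccati equation. Without convexity a prior question arises: is the best way to run the system periodic at all? A longer period may do better than period 1, and it can happen that no integer period is optimal (Remark 6.5). This is a basic question of periodic optimization [2]. Work on the implementation of periodic regimes commonly assumes a positive answer, as in [12], or obtains it from linear-quadratic structure, as in the periodic turnpike theorem of [16].

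Under the hypotheses of §2, we prove that the answer is positive for an open and dense set of coercive costs $g$ in the $C^2$ topology. For these costs the optimal orbit attracts the trajectories of dynamic programming exponentially, and Da Prato's formula is the first order expansion of the optimal feedback (Theorem 6.4). No smallness, convexity or spectral gap is assumed. The perturbations of $g$ are periodic in time and are general functions of the state; for a partial differential equation they need not be local in space.

For finite dimensional Lagrangians the corresponding statement is Mañé's conjecture [13]. In the $C^2$ topology it was proved on surfaces by Contreras [4], using [5]. It was recently proved for Tonelli Lagrangians on all closed manifolds, including time-periodic ones, in [18]; see also [19] for twist maps. These are the closest results to ours. In that setting every direction is controlled, the extremals form a flow, and the momentum is a Lipschitz function of the position on the optimal set, by Mather's graph theorem [14]. These tools are not available for a heat equation controlled from a subdomain. Most pairs of states cannot be joined, and the optimality system is ill posed in both directions of time.

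Our substitute for the graph theorem has the weaker modulus $\eta\exp(C\log^b(1/\eta))$, with $b<1/2$ (Theorem 4.3). We combine it with a repeated perturbation of the cost, which improves the recurrence of optimal trajectories fast enough to absorb this loss.

Section 3 sets up dynamic programming, and §4 contains the graph estimate. In §5 we show that costs with an optimal periodic orbit are dense. Openness, synthesis and the application to the heat equation are treated in §6.

## 2. Notation and hypotheses

The spaces $H$ and $U$ are real and separable. We write $\Sigma(H)$ for the bounded self-adjoint operators and $C_s$ for strongly continuous operator functions. For controls, $\|\cdot\|$ is the $L^2$ norm on the interval under consideration.

Let $\mathcal G$ be the space of continuous functions $g:\mathbb R\times H\to\mathbb R$, 1-periodic in $t$, whose gradient $g_x$ is continuous and has a bounded Gâteaux derivative $g_{xx}\in C_s(\mathbb R\times H;\Sigma(H))$. It is a Banach space with the norm

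$$\|g\|=\sup_t\big(|g(t,0)|+|g_x(t,0)|\big)+\sup_{t,x}\|g_{xx}(t,x)\|.$$

The coercive costs form the open convex set

$$\mathcal G_+=\{g\in\mathcal G:\ g(t,x)\ge \mu|x|^2-1/\mu\ \text{ for some }\mu>0\}. \tag{2.1}$$

A *process* is a pair $(y,u)$, where $u\in L^2_{\rm loc}$ and $y$ is a mild solution of (1.2). We usually denote it by $y$. Its *translates* are $y(\cdot+k)$, $k\in\mathbb Z$. The following hypotheses hold throughout.

**(2.2)** $A$ is self-adjoint with compact resolvent, and $A\le -I$. The function $B:\mathbb R\to L(U,H)$ is 1-periodic, and $B$, $B^*$ are strongly continuous.

We set $H_\beta=D((-A)^\beta)$, with norm $|\cdot|_\beta$.

**(2.3)** (i) $F:\mathbb R\times H\to H$ is continuous and 1-periodic. It has a bounded Gâteaux derivative $F_x\in C_s(\mathbb R\times H;L(H))$.

(ii) There is $\beta\in[1/2,1)$ such that, for $p\in H_\beta$, the function $\langle p,F\rangle$ belongs to $\mathcal G$ and has norm at most $C|p|_\beta$.

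**(2.4)** There are $c_0,\nu>0$ with the following property. Given $h\in(0,1]$, a process $(y,u)$ on $[s,s+h]$ and $x\in H$, there is a process $(z,v)$ such that

$$z(s)=x,\qquad z(s+h)=y(s+h),\qquad \|v-u\|\le \exp(c_0h^{-\nu})\,|x-y(s)|.$$

We say that $z$ *joins* $y$ from $x$. Bounded periodic linear terms and a forcing term can be included in $F$. A control cost $\frac12\langle N(t)u,u\rangle$, with $N$ periodic, strongly continuous and uniformly positive, reduces to (1.1) on replacing $B$ by $BN^{-1/2}$.

We use some standard facts. By Gronwall's lemma, two processes on an interval $[s,t]$ of length at most 1 satisfy $\sup|z-y|\le C(|z(s)-y(s)|+\|v-u\|)$. Consequently

$$\sup_{[t-1/2,\,t]}|z-y|^2\le C\int_{t-1}^t\big(|z-y|^2+|v-u|^2\big). \tag{2.5}$$

The same estimates hold for a single process, with a constant added on the right. The state is Gâteaux differentiable with respect to the initial value and the control, and its derivative solves the linearized equation.

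We also use the following compactness property.

**(2.6)** Let $x_n'=Ax_n+f_n$ on $[s,t]$, with $x_n(s)$ bounded in $H$ and $f_n$ bounded in $L^2$. Then $(x_n)$ is relatively compact in $C([s',t];H)$ for $s'>s$, and also for $s'=s$ if $x_n(s)$ converges. If $f_n$ is bounded in $L^\infty$ and $s'>s$, we may replace $H$ by $H_\beta$.

The same holds, with time reversed, for backward equations. Limits of processes with weakly convergent controls are processes, and $J$ is lower semicontinuous under such limits.

From now on $g$ ranges over an open ball $\mathcal B\subset\mathcal G_+$ on which (2.1) holds with one value of $\mu$. In §§3–5 the constants depend only on $\mathcal B$ and on the system, unless we say otherwise. A subscript indicates the cost when necessary.

## 3. Dynamic programming

A *cycle of length* $\ell\in\{1,2,\dots\}$ is an $\ell$-periodic process on $\mathbb R$. A cycle $y^0$ of length 1 exists: take any process $y$ on $[0,1]$ and join it from the initial state $y(1)$.

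By coercivity, (2.5) and (2.6), the cost $J(y;0,\ell)$ attains a minimum $J_g(\ell)$ over cycles of length $\ell$. A minimizer is called a *minimal cycle*. Set

$$\alpha(g)=\inf_\ell \frac{J_g(\ell)}{\ell},\qquad \Phi(y;s,t)=J(y;s,t)-(t-s)\alpha(g),\qquad \delta_g(\ell)=J_g(\ell)-\ell\alpha(g). \tag{3.1}$$

The *excess* of a cycle of length $\ell$ is $\Phi(y;0,\ell)\ge0$. A cycle is *optimal* if its excess is zero. The functions $J_g(\ell)$ and $\alpha(g)$ are concave and locally bounded in $g$. Hence they are continuous, and so is $\delta_g(\ell)$.

**LEMMA 3.1.** *Every process satisfies $\Phi(y;s,t)\ge -C$. If $t-s\ge1$ and $\Phi(y;s,t)\le m$, where $m\ge0$, then*

$$\int_\sigma^{\sigma+1}(|y|^2+|u|^2)\le C(1+m)\quad(s\le\sigma\le t-1),\qquad \sup_{[s+1/2,\,t]}|y|^2\le C(1+m). \tag{3.2}$$

*Proof.* Divide $[s,t]$ at the integers. Each piece has $\Phi\ge-C$, so we may suppose that some unit piece has $\Phi\le0$. Let $[i-1,i]$ and $[j-1,j]$ be the first and last such pieces. On them $\int(|y|^2+|u|^2)\le C$, so $|y|\le C$ on their second halves.

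Start from $y^0(i-\frac12)$ and join $y$ at time $i$. Follow $y$ until time $j$, and join $y^0$ at time $j+\frac12$. This gives a cycle, and the two connecting arcs have bounded cost. Hence $\Phi(y;i,j)\ge-C$. The unit pieces outside $[i-1,j]$ contribute positively, which proves the first assertion.

If $\Phi(y;s,t)\le m$, it follows that $\Phi\le m+2C$ on every subinterval. Coercivity gives (3.2). □

The next construction follows weak KAM theory [8].

**PROPOSITION 3.2.** *There is a function $\psi=\psi_g$, 1-periodic in $t$, such that $-C\le\psi(t,x)\le C(1+|x|^2)$. It is Lipschitz in $x$ on bounded sets, uniformly in $t$ and $g$. Every process satisfies*

$$E(y;s,t):=\Phi(y;s,t)+\psi(t,y(t))-\psi(s,y(s))\ge0. \tag{3.3}$$

*From each $(s,x)$ there starts a process on $[s,\infty)$ along which $E$ vanishes identically.*

*Proof.* For $T\ge s+1$, let $V(s,x,T)$ be the infimum of $\Phi(y;s,T)$ over processes with $y(s)=x$. By Lemma 3.1, $V\ge-C$.

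Take an integer $n\ge T-s$ and a cycle whose excess per unit time is at most $1/n$. By averaging, one of its translates has $\Phi(y;s,s+n)\le1$, and so satisfies (3.2). Starting from $x$, use the zero control until $s+\frac12$ and join this translate at $s+1$. This gives $V\le C(1+|x|^2)$.

Nearly minimizing processes therefore satisfy (3.2) with $m=C(1+|x|^2)$. Joining them from another initial state shows that $V(s,\cdot,T)$ is uniformly Lipschitz on bounded sets. Put

$$\psi(s,x)=\liminf_{T\to\infty}V(s,x,T).$$

All assertions except the last follow.

Choose $T_n\to\infty$ and processes $y_n$ from $(s,x)$ with $\Phi(y_n;s,T_n)\to\psi(s,x)$. A subsequence converges locally to a process $y$. For fixed $t$,

$$\Phi(y_n;s,t)+V(t,y_n(t),T_n)\le\Phi(y_n;s,T_n).$$

Taking lower limits gives $E(y;s,t)\le0$. □

A process with $E\equiv0$ is called *calibrated*. These are the optimal trajectories of dynamic programming: they minimize $J(y;s,t)+\psi(t,y(t))$ for every $t$. By Lemma 3.1, $\alpha(g)$ is the least long-run average cost from every initial state, and calibrated processes attain it.

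Let $\mathcal K(g)$ be the set of calibrated processes on $\mathbb R$ with bounded state. Since $E$ is nonnegative and additive, $\mathcal K(g)$ contains every optimal cycle.

Along a calibrated process, $\Phi(y;s,t)\le C(1+|y(s)|^2)$ for all $t\ge s$. Hence some unit interval has $\Phi\le1$. At its right end $|y|\le C$, and from then on (3.2) holds with $m\le C$. Limits of translates show that $\mathcal K(g)\neq\emptyset$. For $y\in\mathcal K(g)$, such unit intervals occur arbitrarily far in the past, so these uniform bounds hold on all of $\mathbb R$. They also hold for cycles with excess at most 1.

**LEMMA 3.3.** *Let $y$ be a process on $[t-h,t]$, $0<h\le1$, and let $q$ solve*

$$-q'=Aq+F_x(\sigma,y)^*q. \tag{3.4}$$

*For any other process $(z,v)$,*

$$\Big|\langle q,z-y\rangle\big|_{t-h}^t-\int_{t-h}^t\langle B^*q,v-u\rangle\Big|\le C|q(t)|\sup|z-y|^2. \tag{3.5}$$

*Moreover,*

$$|q(t-h)|\le\exp(c_0h^{-\nu})\,\|B^*q\|. \tag{3.6}$$

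*Proof.* The expression on the left of (3.5) is the integral of $\langle q,F(z)-F(y)-F_x(y)(z-y)\rangle$. Apply (2.3)(ii) and the smoothing estimate $|q(\sigma)|_\beta\le C(t-\sigma)^{-\beta}|q(t)|$. For (3.6), let $z$ join $y$ from $y(t-h)+\theta k$, where $|k|=1$. Divide (3.5) by $\theta$ and let $\theta\to0$. □

Put $G(t,x,p)=g(t,x)+\langle p,F(t,x)\rangle$. An *extremal* is a process together with an adjoint state $p$ such that

$$-p'=Ap+G_x(t,y,p),\qquad u=-B^*p. \tag{3.7}$$

**LEMMA 3.4.** *Calibrated processes on half-lines or on $\mathbb R$, and minimal cycles, are extremals with a unique adjoint state. There is $R_0$ such that*

$$|y(t)|+|p(t)|_\beta\le R_0\qquad(t\in\mathbb R) \tag{3.8}$$

*for all elements of $\mathcal K(g)$ and all minimal cycles with excess at most 1. For a calibrated process on $[s,\infty)$, such a bound holds with a constant depending on a bound for $|y(s)|$.*

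*Proof.* Each of these processes minimizes the cost between its endpoints on every interval $[\sigma,\sigma+1]$. Replace $u$ by $u+\theta v$ on $[\sigma,\sigma+\frac12]$, and join $y$ during the second half. Let $j(v)$ and $\Pi v$ be the derivatives at $\theta=0$ of the cost of the first half and of the state at time $\sigma+\frac12$.

By (2.4), the additional cost of the second half is at most $C|\theta||\Pi v|+o(\theta)$, where $C$ depends on the local bounds for $y$ and $u$. Minimality gives $|j(v)|\le C|\Pi v|$. Hence $j(v)=-\langle p_1,\Pi v\rangle$ for some $p_1\in H$ with $|p_1|\le C$. The solution of the adjoint equation with $p(\sigma+\frac12)=p_1$ then satisfies $u=-B^*p$.

The difference of two such local solutions solves (3.4) with $B^*q=0$. By (3.6) they agree on overlapping intervals, so they define a unique $p$. It is bounded in $H$ in the cases stated, and backward smoothing bounds it in $H_\beta$. □

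An extremal on $\mathbb R$ satisfying (3.8) will be called *complete*.

Let $(y,u,p)$ be an extremal with $|p|_\beta$ bounded, and let $(z,v)$ be any process. Define

$$R(s,t)=J(z;s,t)-J(y;s,t)+\langle p,z-y\rangle\big|_s^t,$$
$$D(t)=\psi(t,z(t))-\psi(t,y(t))-\langle p(t),z(t)-y(t)\rangle.$$

Differentiating $\langle p,z-y\rangle$ gives

$$R(s,t)=\int_s^t\Big[\tfrac12|v-u|^2+G(\sigma,z,p)-G(\sigma,y,p)-\langle G_x(\sigma,y,p),z-y\rangle\Big]d\sigma. \tag{3.9}$$

In particular $\big|R-\frac12\int|v-u|^2\big|\le C\int|z-y|^2$, where $C$ depends on the bound for $|p|_\beta$. Also,

$$E(z;s,t)=E(y;s,t)+R(s,t)+D(t)-D(s). \tag{3.10}$$

The left side of (3.10) is nonnegative, and this has two consequences. If $z$ joins $y$ from $x$ on $[t,t+\frac12]$, we obtain

$$\psi(t,x)\le\psi(t,y(t))+\langle p(t),x-y(t)\rangle+C|x-y(t)|^2+E(y;t,t+\tfrac12). \tag{3.11}$$

If instead $z(t-h)=y(t-h)$ with $0<h\le1$, we obtain

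$$D(t)\ge-C\|v-u\|^2-E(y;t-h,t). \tag{3.12}$$

**PROPOSITION 3.5.** *Let $y$ be calibrated on $[s,\infty)$. For $t>s$, the function $\psi(t,\cdot)$ is Gâteaux differentiable at $y(t)$, with gradient $p(t)$. Thus*

$$u(t)=-B^*(t)\,\psi_x(t,y(t)). \tag{3.13}$$

*Proof.* Apply (3.11) to calibrated processes starting at the points of a ball. It shows that $\psi(t,\cdot)-C|\cdot|^2$ is concave on that ball. It therefore suffices to prove that the supergradient at $y(t)$ is unique.

Let $p'$ be a supergradient of $\psi(t,\cdot)$ at $y(t)$. Solve (3.4) on $[t-h,t]\subset[s,t]$ with $q(t)=p'-p(t)$. Let $z$ start at $y(t-h)$ with control $u-\theta B^*q$. By (3.12) and semiconcavity,

$$-\langle q(t),z(t)-y(t)\rangle\le O(\theta^2).$$

By (3.5), the left side equals $\theta\|B^*q\|^2+O(\theta^2)$. Hence $B^*q=0$. Now (3.6) gives $q(\sigma)=0$ for $\sigma<t$, and so $p'=p(t)$. □

## 4. Estimates for pairs of extremals

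We start with the logarithmic convexity inequality of Agmon and Nirenberg [1], and include its proof.

**LEMMA 4.1.** *Let $S$ be self-adjoint. Suppose that $X$ is of class $H^1\cap L^2(D(S))$ on the compact subintervals of an interval $I$, and that $|X'-SX|\le c|X|$. Put $N=\langle SX,X\rangle/|X|^2$, in the sense of quadratic forms. If $X(t)\ne0$ and $t+s\in I$, then*

$$\log|X(t+s)|\ge\log|X(t)|+N(t)s-c|s|-c^2s^2/4. \tag{4.1}$$

*Proof.* Where $X\ne0$ we have $|(\log|X|)'-N|\le c$ and

$$N'=\frac{2|SX-NX|^2+2\langle SX-NX,X'-SX\rangle}{|X|^2}\ge-\frac{c^2}2.$$

Integration in either direction gives (4.1) up to the first zero of $X$. The inequality then excludes such a zero. □

In the rest of this section $0<\eta\le1/e$ and $L=\log(1/\eta)$. We set

$$b=\frac{\nu}{2\nu+2}<\frac12,\qquad \Lambda(\eta)=\exp(CL^b), \tag{4.2}$$

where $C$ may increase from one statement to the next. For two complete extremals of the same cost, write

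$$X=(\xi,\pi)=(y_2-y_1,\ p_2-p_1).$$

**LEMMA 4.2.** *If $|t'-t|\le L^{-1/2}$, then $|X(t')|\le C(|X(t)|+\eta)$.*

*Proof.* By (2.3) and (3.8),

$$|X'-SX|\le C|X|,\qquad S=\operatorname{diag}(A,-A). \tag{4.3}$$

Forward and backward parabolic regularity allow us to apply Lemma 4.1. We may assume that $X$ never vanishes, since otherwise it vanishes identically.

Choose a uniform constant $R_1\ge e\sup|X|$ and put $\phi=\log(R_1/|X|)\ge1$. Taking $s=\pm\sqrt{\phi(t)}$ in (4.1) gives $|N(t)|\le C\sqrt{\phi(t)}$. Thus $|\phi'|\le C\sqrt\phi$, and $\sqrt\phi$ is uniformly Lipschitz. If $|X(t')|>\eta$, then $\phi(t')\le CL$, and therefore $\phi(t)\le\phi(t')+C$. □

**THEOREM 4.3.** *Let $y_1,y_2$ be complete extremals with $E(y_i;t-1,t+1)\le\eta^2$ for $i=1,2$. Then*

$$|p_2(t)-p_1(t)|\le\Lambda(\eta)\big(|y_2(t)-y_1(t)|+\eta\big). \tag{4.4}$$

*Proof.* Write $\xi,\pi$ for their values at time $t$. We may assume $|\pi|\ge|\xi|+\eta$. Let $q$ solve (3.4) along $y_1$ on $[t-1,t]$, with $q(t)=\pi$. We estimate $\|B^*q\|$ from both sides.

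Let $z$ start at $y_1(t-1)$ with control $u_1-\theta B^*q$, and put $k=z(t)-y_1(t)$. Then $|k|\le C\theta\|B^*q\|$. Omitting the time $t$, (3.12) and (3.11) give

$$\begin{aligned}
\psi(z)&\ge\psi(y_1)+\langle p_1,k\rangle-C\theta^2\|B^*q\|^2-\eta^2,\\
\psi(z)&\le\psi(y_2)+\langle p_2,k-\xi\rangle+C|k-\xi|^2+\eta^2,\\
\psi(y_2)&\le\psi(y_1)+\langle p_1,\xi\rangle+C|\xi|^2+\eta^2.
\end{aligned}$$

Hence

$$-\langle\pi,k\rangle\le|\pi||\xi|+C\big(\theta^2\|B^*q\|^2+|\xi|^2+\eta^2\big).$$

By (3.5) and the boundedness of $\pi$, the left side is at least $(\theta-C\theta^2)\|B^*q\|^2$. A small fixed $\theta>0$ gives

$$\|B^*q\|^2\le C|\pi|(|\xi|+\eta). \tag{4.5}$$

For the lower bound, put $h_0=L^{-1/2}$. By Lemma 4.2, $|X|\le C|\pi|$ on $[t,t+h_0]$. The variation of constants formula for the second component of (4.3) gives $|\pi|_{1/2}\le Ch_0^{-1/2}|\pi|$. Thus

$$|\pi|_{1/2}^2/|\pi|^2\le C\sqrt L.$$

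Apply Lemma 4.1 to $q(t-\cdot)$, with $S=A$, and then use (3.6). For $0<h\le1$,

$$|\pi|\le\exp(C\sqrt L\,h)\,|q(t-h)|\le\exp\big(C\sqrt L\,h+c_0h^{-\nu}\big)\|B^*q\|.$$

The choice $h=L^{-1/(2\nu+2)}$ gives $|\pi|\le\exp(CL^b)\|B^*q\|$. Together with (4.5), this proves (4.4). □

**COROLLARY 4.4.** *Let $y$ be a complete extremal and $k\ge1$ an integer. Suppose that*

$$|y(s+k)-y(s)|\le\eta,\qquad E(y;s-1,s+k+1)\le\eta^2.$$

*Then there is a cycle of length $k$ that coincides with $y$ on $[s+\frac12,s+k]$ and has excess at most $\Lambda(\eta)\eta^2$.*

*Proof.* Let $z$ start from $y(s+k)$ at time $s$, join $y$ at time $s+\frac12$, and follow it until $s+k$. By (3.9) and (3.10), its excess is at most $C\eta^2-D(s)$. Apply (3.11) to the extremal $y(\cdot+k)$, with $x=y(s)$. This gives

$$-D(s)\le|p(s+k)-p(s)|\,\eta+C\eta^2.$$

Now apply Theorem 4.3 to $y$ and $y(\cdot+k)$. □

## 5. Existence of optimal cycles

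Let $\mathcal P$ be the set of costs in $\mathcal G_+$ that have an optimal cycle. Since $b<1/2$, we can fix exponents

$$b<\kappa<\tfrac12<a<1-\kappa. \tag{5.1}$$

Let $z$ be a cycle of length $\ell$, and let $0<\gamma\le1$. We call $z$ *$\gamma$-separated at time $t$* if the points $z(t),\dots,z(t+\ell-1)$ have mutual distances at least $\gamma$. Let $d(t,x)$ be the distance from $x$ to these points.

Fix a smooth nondecreasing function $\chi$ with $\chi(\sigma)=\sigma$ for $\sigma\le1/16$ and $\chi$ constant for $\sigma\ge1/9$. Put

$$w(t,x)=\gamma^2\chi\big(d(t,x)^2/\gamma^2\big). \tag{5.2}$$

Then $w\ge\min(d^2,\gamma^2/16)$, and $w=d^2$ when $d\le\gamma/4$. At times of separation, $w$ is smooth in $x$, and $w$, $w_x$, $w_{xx}$ are continuous and bounded by an absolute constant. Both $w$ and $w_x$ vanish along $z$.

For $g\notin\mathcal P$, set $\lambda_g(n)=\frac12\log^+(1/\delta_g(n))$. We first produce cycles whose excess is very small in relation to their length.

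**LEMMA 5.1.** *Suppose that $\mathcal B\cap\mathcal P=\emptyset$, and let $g_0$ be the center of $\mathcal B$. For every $P>0$ there are costs $g$ arbitrarily close to $g_0$ such that, for some $n$,*

$$\lambda_g(n)^a-\log n\ge P. \tag{5.3}$$

*Proof.* We say that $g$ has a *return* $(\ell,\gamma)$ if there are $y\in\mathcal K(g)$ and $s$ such that

$$\gamma=|y(s+\ell)-y(s)|=\min\{|y(t+k)-y(t)|:\ k\in\mathbb N,\ s\le t<t+k\le s+\ell\}.$$

Necessarily $\gamma>0$, since otherwise this arc would give an optimal cycle. If $|y(t+k)-y(t)|\le\eta$ for some $y\in\mathcal K(g)$, a closest pair in $[t,t+k]$ gives a return with $\ell\le k$ and $\gamma\le\eta$. By (2.6), $y(\mathbb Z)$ is relatively compact. Thus $g_0$ has returns with $L=\log(1/\gamma)$ arbitrarily large.

Suppose that $g$ has a return with $L$ large, $L^a\ge2(P+1)$, and

$$L^a-\log\ell<P+1. \tag{5.4}$$

Then $\ell\ge\exp(L^a/2)$. Corollary 4.4 gives a cycle $z$ of length $\ell$ with excess at most $\Lambda\gamma^2$, where $\Lambda=\Lambda(\gamma)$. It is $\gamma$-separated at the times in $[s+\frac12,s+1]+\mathbb Z$.

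Choose a continuous 1-periodic function $\theta$ supported in this set, with $0\le\theta\le1$ and $\int_0^1\theta=1/4$. Put

$$g'=g+\varepsilon\,\theta w,\qquad \varepsilon=\exp(-L^a/4).$$

Then $\|g'-g\|\le C\varepsilon$. Since $w$ vanishes along $z$, we have $\alpha(g')\le\alpha(g)+\Lambda\gamma^2/\ell$.

Let $\tilde y\in\mathcal K(g')$. We have $J_{g'}(\tilde y;0,n)\le n\alpha(g')+C$, while Lemma 3.1 gives $J_g(\tilde y;0,n)\ge n\alpha(g)-C$. Hence

$$\limsup_{n\to\infty}\frac1n\int_0^n\theta(t)\,w(t,\tilde y(t))\,dt\le\frac{\Lambda\gamma^2}{\varepsilon\ell}.$$

Average first over blocks of length $2\ell+2$, and then over one period. We find $t$ such that

$$\sum_{i=0}^{2\ell+1}w(t,\tilde y(t+i))\le32\Lambda\gamma^2/\varepsilon.$$

At least $\ell+1$ terms are at most $32\Lambda\gamma^2/(\varepsilon\ell)$. This number is smaller than $\gamma^2/16$, because $\varepsilon\ell\ge\exp(L^a/4)$ and $a>b$. Two of the corresponding states have the same nearest point among $z(t),\dots,z(t+\ell-1)$. Their distance is therefore at most $C\gamma(\Lambda/(\varepsilon\ell))^{1/2}$.

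It follows that $g'$ has a return $(\ell',\gamma')$ with

$$\ell'\le3\ell,\qquad L'=\log(1/\gamma')\ge L+L^a/10.$$

Since $2a>1$, for large $L$ this implies $(L')^a\ge L^a+3$. The left side of (5.4) has thus increased by at least 1.

Start with a return of $g_0$ for which $L=L_0$ is large, and repeat the construction. After finitely many steps (5.4) fails. The total change of the cost is at most

$$C\sum_{j\ge0}\exp\big(-(L_0^a+3j)/4\big),$$

which tends to zero as $L_0\to\infty$. In particular, all the costs remain in $\mathcal B$.

For the last return, Corollary 4.4 gives $\lambda_g(\ell)\ge L-CL^b$. Since $a+b<1$, we get $\lambda_g(\ell)^a\ge L^a-1$, and (5.3) follows. □

**LEMMA 5.2.** *Let $g\in\mathcal B\setminus\mathcal P$ satisfy (5.3), with $P$ sufficiently large. Then there is $L\ge P^{1/a}$ and a minimal cycle with excess $\delta$ that is $\gamma$-separated at all times, where*

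$$\delta=e^{-2L},\qquad\gamma=\exp(-L+L^\kappa). \tag{5.5}$$

*Proof.* Choose $\ell\le n$ maximizing $\lambda_g(\ell)^a-\log\ell$, and put $L=\lambda_g(\ell)$. Then $L^a\ge P$. Let $\bar y$ be a minimal cycle of length $\ell$.

If separation fails, there are $t$ and $1\le k\le\ell/2$ with $|\bar y(t+k)-\bar y(t)|<\gamma$. Since $E(\bar y;t-1,t+k+1)\le3\delta\le\gamma^2$, Corollary 4.4 applies with $\eta=\gamma$. It gives $\lambda_g(k)\ge L-2L^\kappa$. By (5.1),

$$\lambda_g(k)^a\ge L^a-2L^{a+\kappa-1}>L^a-\log2.$$

This contradicts the choice of $\ell$. □

The next lemma compares a minimal cycle with processes of any duration.

**LEMMA 5.3.** *Let $\bar y$ be a minimal cycle of length $\ell\ge2$ and excess $\delta\le1$. Let $y$ be a process on $[i-1,j]$, where $i\le j$ are integers, and put*

$$e_k=\int_{k-1}^k\big(|y-\bar y|^2+|u-\bar u|^2\big).$$

*Let $R$ be the remainder (3.9) of $y$ with respect to $\bar y$. Then*

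$$R(i,j)\ge-C(e_i+e_j)\qquad\text{if }j-i\le\ell-1, \tag{5.6}$$

*and, without restriction on $j-i$,*

$$E(y;i,j)-\frac{(j-i)\delta}{\ell}\ge-C(e_i+e_j+\delta)-\frac C\ell\int_i^j|y-\bar y|^2. \tag{5.7}$$

*Proof.* Suppose $j-i\le\ell-1$, and modify $\bar y$ as follows. Leave it at time $i-\frac12$ and join $y$ at time $i$. Follow $y$ until $j$, and join $\bar y$ at $j+\frac12$. By minimality, the remainder of this whole arc is nonnegative. By (2.4), (2.5) and (3.9), the two connecting arcs have remainders at most $Ce_i$ and $Ce_j$. This proves (5.6).

In general, cut $[i,j]$ at its interior integers in one residue class modulo $\ell-1$. Choose the class for which the sum of the $e_k$ is least. Adding the inequalities (5.6) gives

$$R(i,j)\ge-C(e_i+e_j)-\frac C\ell\int_i^j\big(|y-\bar y|^2+|u-\bar u|^2\big).$$

By (3.9), $\int|u-\bar u|^2\le2R+C\int|y-\bar y|^2$. Therefore

$$R(i,j)\ge-C(e_i+e_j)-\frac C\ell\int_i^j|y-\bar y|^2.$$

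For $k=i,j$, (3.11) gives $D(k)\le Ce_k+\delta$. Applying (3.12) to the arc from $\bar y(k-\frac12)$ to $y(k)$ gives $D(k)\ge-Ce_k-\delta$. Finally, $E(\bar y;i,j)\ge(j-i)\delta/\ell-\delta$. Inserting these bounds in (3.10) proves (5.7). □

**LEMMA 5.4.** *For every $\varepsilon>0$ there are $\ell_\varepsilon$ and $L_\varepsilon$ with the following property. Let $\bar y$ be a minimal cycle for $g\in\mathcal B$, of length $\ell\ge\ell_\varepsilon$ and excess $\delta$, that is $\gamma$-separated at all times. Suppose that (5.5) holds with $L\ge L_\varepsilon$. Define $w$ by (5.2). If $g'=g+\varepsilon w\in\mathcal B$, then $\bar y$ is optimal for $g'$.*

*Proof.* The cycle $\bar y$ is an extremal for $g'$, with the same adjoint state. Since $\alpha(g')\ge\alpha(g)$, its excess for $g'$ is at most $\delta$.

Let $y\in\mathcal K(g')$. Put $\eta=\sqrt\delta$, $\Lambda=\Lambda(\eta)$ and $d(t)=d(t,y(t))$. Theorem 4.3, for the cost $g'$, applies to $y$ and each translate of $\bar y$. With Lemma 4.2 it gives

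$$d(t')\le C\Lambda\,(d(t)+\eta)\qquad\text{if }|t-t'|\le L^{-1/2}. \tag{5.8}$$

Consider the additive quantity

$$\Gamma(i,j)=E_g(y;i,j)+\varepsilon\int_i^jw(t,y(t))\,dt-\frac{(j-i)\delta}\ell.$$

Here $E_g$ refers to the unperturbed cost. On every unit interval $\Gamma\ge-\delta$.

Call $[k-1,k]$ *far* if $d\ge\gamma/4$ at one of its points, and *near* otherwise. On a far interval, (5.8) shows that $d\ge\gamma/(C\Lambda)$ on a subinterval of length $L^{-1/2}/2$. Since $\gamma^2=\delta\exp(2L^\kappa)$ and $\kappa>b$, for large $L$ we obtain

$$\Gamma(k-1,k)\ge\varepsilon\delta\exp(L^\kappa)-\delta. \tag{5.9}$$

Now consider a finite run of consecutive near intervals. By continuity and separation, $y$ stays within $\gamma/4$ of a single translate of $\bar y$, which we again call $\bar y$. On the run, $w=|y-\bar y|^2$.

Call an interval of the run *quiet* if $\int w\le\delta$ on it. The other intervals have $\Gamma\ge0$, provided $\ell\ge1/\varepsilon$. If there are quiet intervals, let $[i-1,i]$ and $[j-1,j]$ be the first and last. By (4.4) and (3.7), $e_i+e_j\le C\Lambda^2\delta$. If $\ell\ge C/\varepsilon$, then (5.7) gives $\Gamma(i,j)\ge-C\Lambda^2\delta$. Hence the whole run contributes at least $-C\Lambda^2\delta$.

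In $[0,n]$, the number of maximal runs exceeds the number of far intervals by at most one. For $L\ge L_\varepsilon$, the gain (5.9) exceeds the loss on a run. Thus $\Gamma(0,n)$ is bounded below. Since

$$\Gamma(0,n)/n\to\alpha(g')-\alpha(g)-\delta/\ell,$$

we conclude that $\alpha(g')\ge\alpha(g)+\delta/\ell$. The right side is the mean cost of $\bar y$ for $g'$. □

**THEOREM 5.5.** *Assume (2.2)–(2.4). Then $\mathcal P$ is dense in $\mathcal G_+$.*

*Proof.* Otherwise we can choose the ball $\mathcal B$, with center $g_0$, disjoint from $\mathcal P$. Fix $\varepsilon$ so small that the perturbations $\varepsilon w$ have norm less than half its radius.

By continuity, there is $\delta_*>0$ such that $\delta_g(k)\ge\delta_*$ for all $k\le\ell_\varepsilon$ and all $g$ sufficiently close to $g_0$. Apply Lemmas 5.1 and 5.2 in this neighborhood, with $P$ so large that $L\ge L_\varepsilon$ and $e^{-2L}<\delta_*$. The resulting minimal cycle has length greater than $\ell_\varepsilon$. Lemma 5.4 then gives an element of $\mathcal B\cap\mathcal P$, a contradiction. □

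*Remark 5.6.* Morris [15] used a penalty around a periodic orbit to concentrate optimizing measures near it. Lemma 5.1 iterates that idea. The shortening of cycles in Lemma 5.2 is adapted from [11] and [4]. The comparison of excursions with near runs in Lemma 5.4 goes back to [17]; see also [3]. Those works concern expanding or hyperbolic dynamics.

## 6. Synthesis and the periodic Riccati equation

Fix $g_0\in\mathcal P$, and let $\mathcal B$ be centered at $g_0$. Let $(\hat y,\hat u,\hat p)$ be an optimal cycle of least length $\ell$. An equality $\hat y(t+k)=\hat y(t)$ with $0<k<\ell$ would give a shorter optimal cycle. Hence $\hat y$ is $\gamma$-separated at all times, for some $\gamma\in(0,1]$.

Define $w$ by (5.2), and put $g_1=g_0+\varepsilon w\in\mathcal B$, where $\varepsilon>0$ is arbitrarily small. Then $\alpha(g_1)=\alpha(g_0)$, and $\hat y$ is an optimal cycle for $g_1$ with the same adjoint state. We shall study all costs near $g_1$. Constants may now depend on $\hat y$ and $\varepsilon$.

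The *Jacobi system* along an extremal $(y,p)$ is

$$z'=(A+F_x)z-BB^*q,\qquad -q'=(A+F_x^*)q+G_{xx}z, \tag{6.1}$$

with coefficients evaluated at $(t,y(t),p(t))$. Its solutions satisfy

$$-\langle q,z\rangle\big|_s^t=\int_s^t\big(|B^*q|^2+\langle G_{xx}z,z\rangle\big). \tag{6.2}$$

**LEMMA 6.1.** *Consider (6.1) along $\hat y$, for the cost $g_1$. Every bounded solution on $\mathbb R$ is zero. So is every bounded solution on $[s,\infty)$ with $z(s)=0$.*

*Proof.* Put $v=-B^*q$. In the second case, extend $z$, $v$ and $\langle q,z\rangle$ by zero to the left of $s$. Let $M_0$ be the value of $G_{xx}$ along $\hat y$ for $g_0$. For $g_1$ it is $M_0+2\varepsilon I$.

For $g_0$, the cycle $\hat y$ is minimal for every length that is a multiple of $\ell$. Thus (5.6) holds for all $i<j$. Apply it to the process with initial state $\hat y(i-1)+\theta z(i-1)$ and control $\hat u+\theta v$. Dividing by $\theta^2$ and letting $\theta\to0$ gives

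$$\int_i^j\big(|v|^2+\langle M_0z,z\rangle\big)\ge-C(e_i+e_j),\qquad e_k=\int_{k-1}^k(|z|^2+|v|^2).$$

By (6.2),

$$2\varepsilon\int_i^j|z|^2\le C(e_i+e_j)+\sup|q|\,\big(|z(i)|+|z(j)|\big).$$

The right side is bounded, so $z\in L^2(\mathbb R;H)$. Then (6.2) gives $v\in L^2(\mathbb R;U)$. Since $|z(k)|^2\le Ce_k$, the right side tends to zero as $i\to-\infty$ and $j\to\infty$. Hence $z=0$. Now (6.2) gives $v=0$, and (3.6) gives $q=0$. □

An extremal lies in the *$\rho$-tube* on an interval if $|y-\hat y|+|p-\hat p|_\beta\le\rho$ there.

**LEMMA 6.2.** *There are $\rho\in(0,\gamma/4)$, $C,\omega>0$ and a neighborhood $\mathcal N$ of $g_1$ with the following property. Let $g\in\mathcal N$. Let $X=(z,q)$ be either the difference of two extremals for $g$ in the $\rho$-tube on $[s,\infty)$, or a bounded solution of (6.1) along one such extremal. Then*

$$|X(t)|\le Ce^{-\omega(t-s)}|z(s)|,\qquad t\ge s. \tag{6.3}$$

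*Proof.* In both cases $X$ solves a linear system of the form (6.1). For a difference, the coefficients are values or averages of $F_x$, $F_x^*$ and $G_{xx}$ on the segment between the two extremals. They are uniformly bounded. As $\rho\to0$ and $g\to g_1$, they converge strongly to the coefficients in Lemma 6.1.

Put $m(s)=\sup_{t\ge s}|X(t)|$. We claim that, for $T$ large and $\rho$, $\mathcal N$ small,

$$m(s+T)\le m(s)/2. \tag{6.4}$$

Otherwise there are solutions $X_n$, with $\rho_n\to0$ and $g_n\to g_1$, such that $m_n(s_n)=1$, $|X_n(t_n)|>1/2$ and $t_n-s_n\to\infty$. After translation by multiples of $\ell$, we may assume that $t_n$ converges. Apply (2.6) forward to $z_n$ and backward to $q_n$. A subsequence converges locally uniformly to a nonzero bounded solution on $\mathbb R$, contrary to Lemma 6.1.

Next, after further shrinking $\rho$ and $\mathcal N$, we have $m(s)\le C|z(s)|$. Otherwise we obtain a sequence as above with $m_n(s_n)=1$, $z_n(s_n)\to0$ and $s_n\to s$. By (6.4), the supremum is attained in $[s_n,s_n+T]$. By (2.6), a subsequence of $X_n(s_n+\cdot)$ converges locally uniformly on $[0,\infty)$. The limit gives a nonzero bounded solution with $z(s)=0$, again contrary to Lemma 6.1.

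Iterating (6.4) now gives (6.3). □

**LEMMA 6.3.** *If $\mathcal N$ is sufficiently small and $g\in\mathcal N$, every element of $\mathcal K(g)$ has a translate that lies in the $\rho/2$-tube on all of $\mathbb R$.*

*Proof.* Let $g_n\to g_1$ and $y_n\in\mathcal K(g_n)$. Along a subsequence, $(y_n,p_n)$ converges locally uniformly in $H\times H_\beta$ to an extremal $(y,p)$ for $g_1$. We may also assume that $\psi_{g_n}(0,\cdot)$ converges, uniformly on compact sets, to a locally Lipschitz function $\varphi$. For integers $i<j$ and every process $z$,

$$\varphi(z(i))-\varphi(z(j))\le\Phi_{g_1}(z;i,j).$$

Equality holds for $y$. It also holds for $\hat y$, since $\hat y$ has zero excess. Hence $\zeta=\varphi-\psi_{g_0}(0,\cdot)$ is constant on $\hat y(\mathbb Z)$, and

$$E_{g_0}(y;i,j)+\varepsilon\int_i^jw(t,y(t))\,dt=\zeta(y(i))-\zeta(y(j)). \tag{6.5}$$

The right side is bounded, so $w(t,y(t))$ is integrable on $\mathbb R$. By parabolic smoothing $y$ is uniformly continuous. Therefore $d(t,y(t))\to0$ as $t\to\pm\infty$, and the right side of (6.5) tends to zero as $i\to-\infty$, $j\to\infty$. It follows that $w(t,y(t))\equiv0$.

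By separation, after a translation $y=\hat y$. The state equation gives $BB^*(p-\hat p)=0$, and (3.6) gives $p=\hat p$.

Thus, for $g$ near $g_1$, each element of $\mathcal K(g)$ is within $\rho/2$ of a translate of $(\hat y,\hat p)$ on $[0,1]$. By translation invariance the same holds on every $[k,k+1]$. Separation forces adjacent intervals to use the same translate. □

We can now prove the main result.

**THEOREM 6.4.** *Assume (2.2)–(2.4). There is an open and dense set $\mathcal O\subset\mathcal G_+$ such that the following hold for every $g\in\mathcal O$.*

(i) *There is an optimal cycle $(\bar y,\bar u,\bar p)$, of some length $\ell$, and $\mathcal K(g)$ consists of its translates. In particular, the optimal cycle is unique up to translation. Its mean cost is the least long-run average cost from every initial state.*

(ii) *From every $(s,x)$ there starts a calibrated process. Every such process obeys the feedback law (3.13). There is $\omega>0$, depending only on $g$ and the system, such that for a suitable translate of $\bar y$*

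$$|y(t)-\bar y(t)|+|p(t)-\bar p(t)|+|u(t)-\bar u(t)|=O(e^{-\omega t})\qquad(t\to\infty).$$

(iii) *Put $\bar A(t)=A+F_x(t,\bar y(t))$ and $M(t)=G_{xx}(t,\bar y(t),\bar p(t))$. The Riccati equation*

$$Q'+\bar A^*Q+Q\bar A-QBB^*Q+M=0 \tag{6.6}$$

*has an $\ell$-periodic solution $Q\in C_s(\mathbb R;\Sigma(H))$ for which the evolution operator $U_Q$ of $\bar A-BB^*Q$ is exponentially stable. The equation is understood in the integral form*

$$\langle Q(s)k,k\rangle=\int_s^\infty\big\langle(M+QBB^*Q)(t)\,U_Q(t,s)k,\ U_Q(t,s)k\big\rangle\,dt. \tag{6.7}$$

*With $r=\bar p-Q\bar y$, every calibrated process converging to $\bar y$ satisfies*

$$u(t)=-B^*(t)\big(Q(t)y(t)+r(t)\big)+o\big(|y(t)-\bar y(t)|\big)\qquad(t\to\infty). \tag{6.8}$$

*Proof.* Let $\mathcal O$ be the union of the open neighborhoods $\mathcal N$ constructed above, over all $g_0\in\mathcal P$ and all small $\varepsilon$. It is dense by Theorem 5.5. Fix $g\in\mathcal N$.

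(i) By Lemma 6.3, there is $\bar y\in\mathcal K(g)$ in the $\rho/2$-tube. Letting $s\to-\infty$ in (6.3) shows that at most one extremal lies in the $\rho$-tube on all of $\mathbb R$. Hence $\bar y(\cdot+\ell)=\bar y$, and every element of $\mathcal K(g)$ is a translate of $\bar y$. A calibrated cycle has zero excess, so $\bar y$ is optimal. Note also that $\bar y$ is $\gamma/2$-separated.

(ii) Existence and the feedback law are Propositions 3.2 and 3.5. If $y$ is calibrated on $[s,\infty)$, the translates $(y,p)(\cdot+n)$ are relatively compact on bounded intervals as $n\to\infty$. Their limits belong to $\mathcal K(g)$. By (i) and separation, $(y,p)$ converges in $H\times H_\beta$ to one translate of $(\bar y,\bar p)$. After translation it eventually lies in the $\rho$-tube, and (6.3) applies.

(iii) Fix $s$. We claim that, if $x$ is close to $\bar y(s)$, every calibrated extremal from $(s,x)$ stays within $\rho/2$ of $(\bar y,\bar p)$ in $H\times H_\beta$. Otherwise take $x_n\to\bar y(s)$, and let $t_n$ be the first time at which the distance is at least $\rho/2$.

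If $t_n$ is bounded, a subsequence converges locally uniformly to a calibrated extremal from $(s,\bar y(s))$. Joined to the past of $\bar y$, this gives an element of $\mathcal K(g)$. By (i) it equals $\bar y$, a contradiction. If $t_n\to\infty$ along a subsequence, translation by multiples of $\ell$ gives an element of $\mathcal K(g)$ whose distance from $(\bar y,\bar p)$ at some time is exactly $\rho/2$. This contradicts (i) and separation. The claim is proved.

Now take $x=\bar y(s)+\theta k$. By (6.3), the quotients $(y-\bar y,p-\bar p)/\theta$ are bounded by $Ce^{-\omega(t-s)}|k|$. As $\theta\to0$, (2.6) yields a bounded solution $(z,q)$ of (6.1) along $\bar y$ with $z(s)=k$. It is unique by (6.3).

Define $Q(s)k=q(s)$. Then $Q(s)$ is linear, uniformly bounded and $\ell$-periodic. Compactness and uniqueness give its strong continuity. Uniqueness also gives $q(t)=Q(t)z(t)$. Hence $z(t)=U_Q(t,s)k$, and $U_Q$ is exponentially stable.

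For two solutions of (6.1), the quantity $\langle q_1,z_2\rangle-\langle q_2,z_1\rangle$ is constant. It vanishes for decaying solutions, so $Q(s)$ is self-adjoint. Letting $t\to\infty$ in (6.2) gives (6.7).

Finally, let $y$ be calibrated and converge to $\bar y$, and let $t_n\to\infty$. If $y(t_n)=\bar y(t_n)$ for a large $n$, then (6.3) makes (6.8) trivial. Otherwise divide $(y-\bar y,p-\bar p)$ by $|y(t_n)-\bar y(t_n)|$, and let $k_n$ be its first component at $t_n$. Compare it with the bounded solution of (6.1) having the same first component at $t_n$.

Along a subsequence, $t_n$ converges modulo $\ell$ and $k_n$ converges weakly to some $k$. By (6.3) and (2.6), both sequences, translated to their initial times, converge to the unique bounded solution of (6.1) with initial value $k$. For the second components, which solve backward equations, the convergence is strong at the initial time as well. Hence

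$$p(t)-\bar p(t)-Q(t)(y(t)-\bar y(t))=o\big(|y(t)-\bar y(t)|\big),$$

which gives (6.8). □

*Remark 6.5.* Exceptional costs exist, and the length $\ell$ is not locally bounded near them. Take $H=U=\mathbb R^2$ and $B=I$, and let the uncontrolled flow be a uniform rotation through an irrational multiple of $2\pi$ per unit time. Let $g\in\mathcal G_+$ be nonnegative and vanish exactly on the unit circle. Then $\alpha(g)=0$, but every cycle has positive cost. Since each $\delta_g(k)$ is continuous in $g$, the optimal lengths tend to infinity along any sequence in $\mathcal O$ converging to $g$.

*Example 6.6.* Let $\Omega\subset\mathbb R^n$, $n\le3$, be a smooth bounded connected open set, and let $\Omega_0\subset\Omega$ be open and nonempty. Consider

$$y_t=\Delta y+f(t,\xi,y)+1_{\Omega_0}u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega. \tag{6.9}$$

We assume that $f$ is 1-periodic in $t$, that $f$, $f_y$, $f_{yy}$ are continuous on $\mathbb R\times\overline\Omega\times\mathbb R$, and that $f_y$, $f_{yy}$ are bounded.

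Take $H=U=L^2(\Omega)$, $A=\Delta-I$, $B=1_{\Omega_0}$ and $F(t,x)=x+f(t,\cdot,x)$. Hypotheses (2.2) and (2.3)(i) hold. The Hessian of $\langle p,F\rangle$ is multiplication by $pf_{yy}$. Since $H_\beta\subset L^\infty(\Omega)$ for $3/4<\beta<1$, dominated convergence gives (2.3)(ii).

For (2.4) we use the following result of [9], based on the Carleman estimates of [10]. If $V\in L^\infty$, every initial state $z_0\in L^2(\Omega)$ of $z_t=\Delta z+Vz+1_{\Omega_0}v$, with Dirichlet conditions, can be driven to zero in time $h$ by a control satisfying

$$\|v\|\le\exp\Big(C\big(1+h^{-1}+h\|V\|_\infty+\|V\|_\infty^{2/3}\big)\Big)|z_0|.$$

The difference $z$ between a process and a given process $y$ solves this equation with

$$V=V(z)=\int_0^1f_y(t,\xi,y+\theta z)\,d\theta,$$

and these potentials are uniformly bounded. To each $\tilde z\in L^2((s,s+h)\times\Omega)$, associate the set of solutions with potential $V(\tilde z)$ that go from $z_0$ to zero with $\|v\|\le e^{c_0/h}|z_0|$. For $c_0$ large, this map has nonempty convex values, closed graph and relatively compact range. Kakutani's fixed point theorem gives (2.4) with $\nu=1$.

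Theorem 6.4 therefore applies to (6.9). In particular, let $y_d$ be any continuous 1-periodic target in $L^2(\Omega)$, however large. The tracking cost $g(t,x)=\frac12|x-y_d(t)|^2$ can be changed by an arbitrarily $C^2$-small periodic term so that conclusions (i)–(iii) hold and persist under further small changes of the cost. □
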